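# Exact Decentralized Equilibria of Nonlinear Stackelberg Mean Field Games with Coupled Dynamics and Large Finite Populations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies a Stackelberg mean field (MF) game with $N$ followers whose state equations are nonlinear and coupled, and who observe only their own states. The data are smooth and bounded, the followers' controls lie in a compact convex set and have quadratic cost, the noise is additive and nondegenerate, and the coupling drift is the gradient of a bounded potential. The leader steers a deterministic path that is added to finitely many population averages. No monotonicity, convexity in the state, weak coupling or short horizon is assumed. For all large $N$, uniformly over $L^2$-bounded sets of leader controls, we prove that the followers have an exact Nash equilibrium and that every equilibrium is pure and symmetric. The equilibria correspond one-to-one to the solutions of a deterministic consistency equation, which differs from the MF equation by $O(1/N)$. Each regular (interior and nondegenerate) MF equilibrium is approximated by exactly one of them. If the leader selects among the followers' equilibria, an exact Stackelberg–Nash equilibrium exists for large $N$, and its value is within $O(1/N)$ of the MF value without any nondegeneracy assumption. An example shows that this rate is sharp and that the leader's MF-optimal control can lose a fixed amount for all large $N$.

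**Keywords:** Stackelberg game, mean field games, decentralized control, de-aggregation, nonclassical information, exact Nash equilibrium

**Mathematics Subject Classification:** 91A16, 91A15, 91A65, 93E20, 93A14

## 1 Introduction

*MF games* were introduced by Huang, Malhamé and Caines [14] and by Lasry and Lions [18]. In the fixed-point approach, one solves a consistency equation for an infinite population and gives each of the $N$ players the resulting feedback of its own state. This profile is an approximate Nash equilibrium; see Djete and Touzi [11] for recent work on this approximation.

Exact equilibria have mostly been studied under full information. They converge to the MF equilibrium under monotonicity (Cardaliaguet et al. [2]), and Lacker [17] described their limits in general. Without monotonicity, some MF equilibria are not limits of exact equilibria (Nutz et al. [20], Cecchin et al. [4]).

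For decentralized information, exact results rest on independence. Lasry and Lions [18], Feleqi [12] and Cirant et al. [5] treat nonlinear games with uncoupled state equations. Wang et al. [22] solve linear-quadratic (LQ) games for any $N$ when each control is adapted to the player's own noise. Cong, Shi and Wang [7] call this technique the *de-aggregation method* and apply it to LQ Stackelberg games and teams. It expresses a player's conditional expectation of the state average through its own state and a deterministic mean. They propose coupled state equations as a next step.

When the state equations are coupled and a player observes its own state, independence is lost. The state carries information about the population, and the player's control changes both what it learns and what the others see. The information is nonclassical in the sense of Witsenhausen [23]. A best response is a nonconvex, partially observed control problem, and a fixed-point argument gives only randomized equilibria.

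*Stackelberg MF games* add a further difficulty, because the leader optimizes over an equilibrium set that can change abruptly under small perturbations (Guo et al. [13]). Djete [9] proves convergence for a principal facing approximate equilibria of the agents. With exact equilibria, the one on which the leader relies in the limit may be absent at every large finite $N$.

In this paper we develop a nonlinear de-aggregation method for this situation. We assume smooth bounded data, compact control constraints, additive nondegenerate noise and a gradient coupling, with a deterministic leader whose state is added to the population averages. The main contributions, all for sufficiently large $N$, are the following.

- **An exact consistency principle** (Theorem 3.1). Exact decentralized equilibria exist, and all of them are pure and symmetric. They are in bijection with the solutions of $p=x_0+\Phi_N(p)$, where $x_0$ is the leader's path and $\Phi_N$ is within $C/N$ of the MF consistency map.
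- **A count of the equilibria** (Theorem 3.2). Each regular MF equilibrium has exactly one $N$-player equilibrium nearby. If all MF equilibria are regular, the two games have the same number of equilibria. When the control set is large enough, this holds for an open dense set of leader paths.
- **The leader's problem** (Theorem 4.1). If the leader selects the followers' equilibrium, an exact Stackelberg–Nash equilibrium exists and the values converge at rate $1/N$, even when the MF equilibria are multiple or degenerate.

To our knowledge, even the existence of pure equilibria was not known for such games. The LQ model of [7] has unbounded data and is not a special case. The restriction to large $N$ cannot be removed from Theorem 3.1 (Example 5.1).

Several ideas come from earlier work. We use the weak formulation as in Carmona and Lacker [3] and distributional strategies as in Milgrom and Weber [19]. The integration by parts in Lemma 3.2 is that of pathwise filtering (Clark [6], Davis [8]). Lemma 3.1 uses the entropy method (Jabin and Wang [15]), and Lemma 3.5 is a cavity argument in the style of statistical mechanics. Parametrizing the whole equilibrium graph goes back to Kohlberg and Mertens [16]. Our regularity condition parallels the stability notion of Briani and Cardaliaguet [1].

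Section 2 formulates the problem. Section 3 treats the followers and Section 4 the leader. Section 5 gives two examples, and Section 6 concludes.

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the norm of $L^2(0,T)$, taken path by path, and $\mathcal E(M)$ for the stochastic exponential. Let $\mathbb X$ be the space of continuous $\mathbb R^k$-valued paths starting at $0$, with the uniform norm $\|\cdot\|_\infty$. Let $\mathbb H\subset\mathbb X$ consist of the absolutely continuous paths with $\|p\|_{\mathbb H}:=\|\dot p\|<\infty$. The ball $\mathcal B_\rho=\{\|p\|_{\mathbb H}\le\rho\}$ is convex and compact in $\mathbb X$.

## 2 Problem formulation

There are one leader and $N\ge2$ followers. The leader announces a deterministic $u_0\in L^2(0,T;\mathbb R^k)$, which we identify with its state $x_0(t)=\int_0^tu_0\,dr$. The state $x_i\in\mathbb R^n$ of the $i$th follower satisfies
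$$dx_i=[b(x_i,s_i)+Bu_i]\,dt+dW_i,\qquad s_i=x_0+\frac1{N-1}\sum_{j\ne i}\phi(x_j).\tag{2.1}$$
Here $B$ is a constant matrix, $u_i$ takes values in $U\subset\mathbb R^l$, and the $W_i$ are independent Brownian motions. The *signal* $s_i$ plays the role of $\Gamma x^{(N)}+\Gamma_1x_0$ in [7]. With $z^{(N)}=\frac1N\sum_j\phi(x_j)$, the costs are
$$J_i=\mathbb E\Big[\int_0^T\big(f(x_i,s_i)+\tfrac12|u_i|^2\big)dt+g(x_i(T),s_i(T))\Big],\tag{2.2}$$
$$J_0=\mathbb E\Big[\int_0^T\big(f_0(x_0,z^{(N)})+\tfrac12|u_0|^2\big)dt+g_0(x_0(T),z^{(N)}(T))\Big].\tag{2.3}$$

The following assumptions are in force throughout.

**(A1)** The set $U$ is nonempty, compact and convex. The functions $\phi,f,g,f_0,g_0$ are smooth and bounded, with bounded derivatives of all orders. The initial states are i.i.d. with law $\lambda$, and $\int\phi\,d\lambda=0$.

**(A2)** $b(x,s)=b_0(x)+\nabla_xV(x,s)$, where $b_0$ and $V$ are smooth and bounded, with bounded derivatives of all orders.

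The condition $\int\phi\,d\lambda=0$ is a normalization, since a constant can be absorbed into the other data.

**Strategies.** Let $\mathcal C=C([0,T];\mathbb R^n)$, and let $\mu$ be Wiener measure on $\mathcal C$ with initial law $\lambda$. Give $\mathcal U=L^2(0,T;U)$ the weak topology, in which it is compact and metrizable. On $\mathcal C\times\mathcal U$, let $\mathcal G_t$ be generated by $(x,u)$ up to time $t$, and $\mathcal X_t$ by $x$ alone.

A *strategy* is a probability $\nu$ on $\mathcal C\times\mathcal U$ under which $x(0)\sim\lambda$ and
$$w=x-x(0)-\int_0^\cdot(b_0(x)+Bu)\,dt$$
is a $\mathcal G$-Brownian motion. The set $\mathscr S$ of strategies is convex. It is tight, and it is closed because $w$ is a continuous function of $(x,u)$. Hence it is weakly compact.

A *pure strategy* is a progressively measurable map $\alpha:[0,T]\times\mathcal C\to U$, taken up to $dt\otimes\mu$-null sets. We identify it with the unique element of $\mathscr S$ under which $u=\alpha(\cdot,x)$. Thus $\mathscr S$ contains all feedbacks of the follower's own state history and all their mixtures.

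A profile $\nu=(\nu_1,\dots,\nu_N)$ and a path $x_0\in\mathbb H$ determine the law
$$\mathbb P=\mathcal E\Big(\sum_j\int\nabla_xV(x_j,s_j)\cdot dw_j\Big)_T\ \nu_1\otimes\dots\otimes\nu_N.\tag{2.4}$$
By Girsanov's theorem, (2.1) holds under $\mathbb P$.

**Definition 2.1.** A profile $\nu$ is a *decentralized Nash equilibrium for $x_0$* if each $\nu_i$ minimizes $J_i$ over $\mathscr S$ when the other strategies are fixed. We then call $(x_0,\nu)$ an *equilibrium pair*.

**Definition 2.2.** A *decentralized Stackelberg–Nash equilibrium* is an equilibrium pair that minimizes $J_0$ among all equilibrium pairs. The infimum is denoted by $\mathcal V_N$.

Definition 2.2 uses the optimistic convention: the leader selects among the followers' equilibria.

The *expected signal* of $(x_0,\nu)$ is $p=x_0+\mathbb Ez^{(N)}$. By Itô's formula there is a $\rho_0$, depending only on the data, such that $\mathbb Ez^{(N)}\in\mathcal B_{\rho_0}$ always.

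**The MF game.** For $p\in\mathbb X$ and $\nu\in\mathscr S$, put $\mathbb P^{\nu,p}=\mathcal E(\int\nabla_xV(x,p)\cdot dw)_T\,\nu$. Let $J_\infty(\nu;p)$ be the cost (2.2) under this law, with $p$ in place of $s_i$. Lemma 3.4 below shows that it has a unique minimizer $\alpha^p$, which is pure. Define
$$\Phi(p)(t)=\mathbb E^{\alpha^p,p}\phi(x(t)),$$
so that $\Phi(p)\in\mathcal B_{\rho_0}$. An *MF equilibrium for $x_0$* is a solution of $p=x_0+\Phi(p)$.

We study the following problem.

**(PG)** Find all decentralized Nash equilibria for a given $x_0$, and find a decentralized Stackelberg–Nash equilibrium.

**Example 2.1.** Take $n=1$, $\phi=(\cos,\sin)$ and $V(x,s)=K\phi(x)\cdot s$, cut off for large $|s|$. Then (2.1) describes controlled Kuramoto oscillators with coupling $\frac K{N-1}\sum_{j\neq i}\sin(x_j-x_i)$, and the leader applies an external field. Any coupling strength $K$ is allowed.

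## 3 MF games for the $N$ followers

In this section the leader's paths lie in a fixed ball of $\mathbb H$. Unless stated otherwise, the constants $c,C,N_0$ depend only on that ball and on the data.

For a progressive functional $h$ on $\mathcal C$, put
$$\|h\|_*=\big(\mathbb E_\mu\|h\|^{3/2}\big)^{2/3}.$$
Suppose $x(0)\sim\lambda$ and $dx=\beta\,dt+dW$ with $|\beta|\le C$. Projecting $\beta$ on the filtration of $x$ and applying Girsanov's theorem shows that the law of $x$ has a $\mu$-density with bounded positive and negative moments of every order. Hölder's inequality then gives
$$\big(\mathbb E\|h\|^{4/3}\big)^{3/4}\le C\|h\|_*,\qquad \|h\|_*^2\le C\,\mathbb E\|h\|^2.\tag{3.1}$$

### 3.1 De-aggregation along every private history

Fix $i$ and the strategies of the other followers. Let $y$ be a deterministic path with $|y|\le\sup|\phi|$. Let $Q^y$ be the law of the other followers obtained from (2.4) by omitting the index $i$ and replacing $\phi(x_i)$ by $y$ in every $s_j$.

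**Lemma 3.1.** *There is a deterministic path $\bar p$ such that, for all $y$ and $t$,*
$$\mathbb E^{Q^y}\exp\big(cN|s_i(t)-\bar p(t)|^2\big)\le C.$$

*Proof.* Consider the map $p\mapsto x_0+\frac1{N-1}\sum_{j\ne i}\mathbb E^{\nu_j,p}\phi(x(\cdot))$. By Pinsker's inequality, the squared distance at time $t$ between the images of $p$ and $p'$ is at most $C\int_0^t|p-p'|^2dr$. Picard iteration gives a fixed point $\bar p$.

Put $\sigma=s_i-\bar p$ and $\Pi=\bigotimes_{j\ne i}\mathbb P^{\nu_j,\bar p}$. Under $\Pi$, $\sigma(t)$ is an average of independent, centered, bounded vectors. Hence $\mathbb E^\Pi e^{cN|\sigma(t)|^2}\le2$.

Up to time $t$ we have $\log(dQ^y/d\Pi)=M_t+\frac12\langle M\rangle_t$ for a $Q^y$-martingale $M$. Since $|s_j-s_i|\le C/N$,
$$\langle M\rangle_t\le C+CN\int_0^t|\sigma|^2dr.$$
Let $Q'$ have finite relative entropy $H$ with respect to $Q^y$. We use the variational formula $\log\mathbb E^Qe^F=\sup_{Q'}\{\mathbb E^{Q'}F-H(Q'|Q)\}$ [10]. It gives $\mathbb E^{Q'}[M_t-\frac12\langle M\rangle_t]\le H$. So the entropy of $Q'$ with respect to $\Pi$, up to time $t$, is at most $2H+\mathbb E^{Q'}\langle M\rangle_t$. A second use of the formula yields
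$$cN\,\mathbb E^{Q'}|\sigma(t)|^2\le C+2H+CN\int_0^t\mathbb E^{Q'}|\sigma|^2dr.$$
By Gronwall's lemma, $N\mathbb E^{Q'}|\sigma(t)|^2\le C(1+H)$. Since $Q'$ is arbitrary, a third use of the formula proves the claim. ∎

The next lemma holds for *every* private history, however unlikely. This uniformity is what makes exact statements possible, and it is the only place where the gradient structure is needed.

**Lemma 3.2.** *For $\psi\in\{b,f,g\}$ there are bounded nonanticipative functionals $\hat\psi_t(x,u)$ on $\mathcal C\times\mathcal U$, not depending on $\nu_i$, with the following properties.*

*(i) For every $\nu_i$, the conditional expectation of $\psi(x_i(t),s_i(t))$ given $(x_i,u_i)$ up to time $t$ is $\hat\psi_t(x_i,u_i)$.*

*(ii) There are nonanticipative kernels with $|\Gamma^\psi_t(r;x,u)|\le C/N$ such that, whenever $u,u+v\in\mathcal U$,*
$$\Big|\hat\psi_t(x,u+v)-\hat\psi_t(x,u)-\int_0^t\Gamma_t^\psi(r;x,u)v(r)\,dr\Big|\le\frac CN\int_0^t|v|^2dr.$$

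*Proof.* Write $(x,u,s)=(x_i,u_i,s_i)$, and let $\ell=\mathcal E(\int\nabla_xV(x,s)\cdot dw_i)$ be the $i$th factor in (2.4). Since $s$ does not involve $x$, their quadratic covariation vanishes. Itô's formula gives
$$\begin{aligned}\log\ell_t={}&V(x(t),s(t))-V(x(0),s(0))-\int_0^t\nabla_sV\cdot ds-\frac12\int_0^t\nabla_s^2V:d\langle s\rangle\\&-\int_0^t\Big[\tfrac12\Delta_xV+\nabla_xV\cdot(b_0(x)+Bu)+\tfrac12|\nabla_xV|^2\Big]dr.\end{aligned}\tag{3.2}$$
The right side contains no integral against $x$. It therefore defines $\ell_t$ under $Q^{\phi(x)}$ for every deterministic $(x,u)$, and we take a jointly measurable version. Put
$$\pi_t^{x,u}=\frac{\ell_t\,Q^{\phi(x)}}{\mathbb E^{Q^{\phi(x)}}\ell_t},\qquad\hat\psi_t(x,u)=\int\psi(x(t),s(t))\,d\pi_t^{x,u}.$$
Under the product measure in (2.4), the integrals against $w_j$, $j\ne i$, may be computed with $(x_i,u_i)$ held fixed. So (i) is Bayes' formula.

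Under $Q^{\phi(x)}$, the drift of $s$ is bounded by $|\dot x_0|+C$, and its quadratic variation is at most $C/N$. By (3.2), $\log\ell_t$ is a bounded variable plus a martingale with bounded bracket, uniformly in $(x,u)$. Thus $\mathbb E\ell_t^2\le C$ and, by Jensen's inequality, $\mathbb E\ell_t\ge c$. Lemma 3.1 and the Cauchy–Schwarz inequality give
$$\int|s(r)-\bar p(r)|^2\,d\pi_t^{x,u}\le C/N,\qquad r\le t.\tag{3.3}$$

Replacing $u$ by $u+\theta v$ multiplies $\ell_t$ by $e^{-\theta I}$, where $I=\int_0^t\nabla_xV(x,s)\cdot Bv\,dr$. The first $\theta$-derivative of $\hat\psi_t$ is therefore $-\operatorname{Cov}_\pi(\psi,I)$. This defines $\Gamma^\psi$, and (3.3) bounds it by $C/N$. The second derivative is $\int(\psi-\pi\psi)(I-\pi I)^2d\pi$, which by (3.3) is at most $CN^{-1}\int_0^t|v|^2dr$ in absolute value. Taylor's formula proves (ii). ∎

### 3.2 Best responses

**Lemma 3.3.** *For fixed $N$, the law $\mathbb P$ is weakly continuous in $(\nu,x_0)\in\mathscr S^N\times\mathcal B_\rho$. Best responses exist, their graph is closed, and the set of equilibrium pairs with $x_0\in\mathcal B_\rho$ is compact.*

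*Proof.* Constants in this proof may depend on $N$. Freeze the integrands in (2.4) on the intervals of a time grid. The resulting densities are continuous functions of the paths and of $x_0$, and are bounded in $L^2$. The integrands are uniformly Hölder continuous in mean square, so these densities converge in $L^1$ to the one in (2.4), uniformly in $(\nu,x_0)$. This proves continuity of $\mathbb P$.

The function $\|u_i\|^2$ is bounded and lower semicontinuous, so $J_i$ is lower semicontinuous. For fixed $\nu_i$, it is an $L^2(\nu_i)$-limit of bounded continuous functions. By the $L^2$ bound on the density, $J_i$ is then continuous in $(\nu_{-i},x_0)$. These two properties and the compactness of $\mathscr S$ give the remaining assertions. ∎

**Lemma 3.4.** *For $N\ge N_0$, each follower has a unique best response $\alpha$ to any strategies of the others. It is pure, and*
$$J_i(\gamma)-J_i(\alpha)\ge c\|\gamma-\alpha\|_*^2\quad\text{for every pure }\gamma.\tag{3.4}$$
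*The same holds for $J_\infty(\cdot\,;p)$, uniformly in $p\in\mathbb X$.*

*Proof.* Let $\nu_i\in\mathscr S$ be arbitrary, and drop the index $i$. Choose a pure strategy with $\bar\alpha(t,x)=\mathbb E[u(t)\mid\mathcal X_t]$, and put $v=u-\bar\alpha$. We claim that
$$J(\nu_i)-J(\bar\alpha)\ge\big(\tfrac12-C/N\big)\,\mathbb E\|v\|^2.\tag{3.5}$$

*Step 1: a representation.* Write $\bar\psi_t=\hat\psi_t(x,\bar\alpha(\cdot,x))$ and $\beta=\bar b+B\bar\alpha$. By Lemma 3.2(i) and the innovation theorem, the law $\bar{\mathbb P}$ of $x$ under the strategy $\bar\alpha$ has drift $\beta$. Under $\mathbb P$,
$$dx-\beta\,dt=\Delta\,dt+d\hat W,\qquad\Delta=\hat b-\bar b+Bv,$$
where $\hat W$ is a $\mathcal G$-Brownian motion. The process $\Delta$ is bounded, and $\|\Delta\|\le C\|v\|$ by Lemma 3.2(ii).

Let $\xi$ be a functional of $x$ with $|\xi|\le\epsilon$. Let $\varphi$ be a progressive functional of $x$ such that the conditional expectation of $\int_t^T|\varphi|\,dr$ given the past is at most $\epsilon$, under both $\mathbb P$ and $\bar{\mathbb P}$. Then $Y_t=\bar{\mathbb E}[\xi+\int_t^T\varphi\,dr\mid\mathcal X_t]$ satisfies $|Y|\le2\epsilon$. Martingale representation gives $\zeta$ with
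$$\xi+\int_r^T\varphi\,dt=Y_r+\int_r^T\zeta\,(dx-\beta\,dt).\tag{3.6}$$
This also holds under $\mathbb P$, since the two laws of $x$ are equivalent. Itô's formula for $|Y|^2$, with localization, bounds the conditional expectation of $\int_r^T|\zeta|^2dt$ by $C\epsilon^2$ plus $C\epsilon$ times that of $\int_r^T|\zeta|\,dt$. Hence, under both measures,
$$\mathbb E\Big[\int_r^T|\zeta|^2dt\ \Big|\ \mathcal G_r\Big]\le C\epsilon^2.\tag{3.7}$$

*Step 2: the cost difference.* Apply Step 1 with $\xi=\bar g_T$ and $\varphi=\bar f+\frac12|\bar\alpha|^2$, and call the integrand $Z$. Since $\mathbb EY_0=J(\bar\alpha)$,
$$\begin{aligned}J(\nu_i)-J(\bar\alpha)={}&\mathbb E\int_0^T\big[\tfrac12|v|^2+(\bar\alpha+B^\top Z)\cdot v\big]dt\\&+\mathbb E\Big[\hat g_T-\bar g_T+\int_0^T\big(\hat f-\bar f+Z\cdot(\hat b-\bar b)\big)dt\Big].\end{aligned}\tag{3.8}$$
The linear term in the first line vanishes, because $\mathbb E[v(t)\mid\mathcal X_t]=0$.

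Expand the second line by Lemma 3.2(ii) around $\bar\alpha$. By (3.7), the remainders total at most
$$\frac CN\,\mathbb E\int_0^T|v(r)|^2\Big(1+\int_r^T|Z|\,dt\Big)dr\le\frac CN\,\mathbb E\|v\|^2.$$
The first-order terms equal $\int_0^T\mathbb E[\Xi_rv(r)]\,dr$, where
$$\Xi_r=\Gamma_T^g(r)+\int_r^T\big(\Gamma_t^f(r)+Z_t^\top\Gamma_t^b(r)\big)dt.$$
The kernels are evaluated at $(x,\bar\alpha(\cdot,x))$, so $\Xi_r$ is a functional of $x$ alone.

*Step 3: the first-order terms are quadratic in $v$.* For each $r$, Step 1 applies to $\Xi_r$ with $\epsilon=C/N$. It gives
$$\Xi_r=Y_r+\int_r^T\zeta\,(\Delta\,dt+d\hat W).$$
The variable $v(r)$ is orthogonal to $Y_r$, which is $\mathcal X_r$-measurable. It is also orthogonal to the integral against $\hat W$. Therefore, by (3.7),
$$|\mathbb E[\Xi_rv(r)]|\le\Big(\mathbb E\Big[|v(r)|^2\int_r^T|\zeta|^2dt\Big]\Big)^{1/2}\big(\mathbb E\|\Delta\|^2\big)^{1/2}\le\frac CN\big(\mathbb E|v(r)|^2\big)^{1/2}\big(\mathbb E\|v\|^2\big)^{1/2}.$$
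Integration in $r$ proves (3.5). For large $N$, every best response thus has $v=0$ and is pure.

*Step 4: quadratic growth.* Let $\alpha$ be a best response, and apply (3.5) to the equal mixture of $\alpha$ and $\gamma$. The cost is affine in $\nu_i$, and $J(\bar\alpha)\ge J(\alpha)$. Let $D^\alpha,D^\gamma$ be the $\mu$-densities of the state laws under the two strategies. Then
$$J(\gamma)-J(\alpha)\ge c\,\mathbb E_\mu\big[D^\alpha\|\alpha-\bar\alpha\|^2+D^\gamma\|\gamma-\bar\alpha\|^2\big]\ge\frac c2\,\mathbb E_\mu\big[\min(D^\alpha,D^\gamma)\|\gamma-\alpha\|^2\big].$$
Hölder's inequality and the negative moments of the densities give (3.4), and hence uniqueness.

For $J_\infty$, a minimizer exists as in Lemma 3.3. The same proof applies with $\hat\psi_t=\psi(x(t),p(t))$, and the second line of (3.8) is then zero. ∎

Consequently, for $N\ge N_0$, a pure profile with no profitable pure deviation is an equilibrium in the sense of Definition 2.1.

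### 3.3 Removing one follower

Call $F$ a *test functional* if
$$F(x,u,s)=\psi_1(x(t_0),s(t_0))+\int_0^T\omega(t)\cdot\psi_2(x(t),u(t),s(t))\,dt,$$
where $\|\omega\|\le C$, and $\psi_1,\psi_2$ and their derivatives in $(u,s)$ are bounded for bounded $(u,s)$. The follower's cost is a test functional, and so are the components of $\phi(x(t_0))$ and $s(t_0)$.

For bounded progressive $\gamma$ and $q\in\mathbb X$, put $\bar F(\gamma,q)=\mathbb E^{\gamma,q}F(x,\gamma,q)$. Differentiating the Girsanov density gives
$$\partial_\gamma\bar F[h]=\mathbb E^{\gamma,q}\Big[\partial_uF[h]+F\int Bh\cdot dW\Big],\qquad\partial_q\bar F[e]=\mathbb E^{\gamma,q}\Big[\partial_sF[e]+F\int(\partial_sb)e\cdot dW\Big].$$
Differentiating once more and using (3.1) and the Burkholder–Davis–Gundy (BDG) inequality, we get
$$|\partial_\gamma\bar F[h]|\le C\|h\|_*,\qquad|\partial_q\bar F[e]|\le C\|e\|_\infty,\qquad|\partial_\gamma\partial_q\bar F[h,e]|\le C\|h\|_*\|e\|_\infty.\tag{3.9}$$

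Fix $i$, a leader's path $x_0$ and a pure profile $\alpha$, not necessarily an equilibrium. Let $q_i=\mathbb E^{Q^0}s_i$ be the mean signal when follower $i$ is removed. Define
$$R(\gamma)=\mathbb E^{(\gamma,\alpha_{-i})}F(x_i,u_i,s_i)-\bar F(\gamma,q_i).$$
Primes refer to a second pair $(x_0',\alpha')$. Put $\delta_j=\alpha_j'-\alpha_j$ and
$$\varepsilon=\|x_0'-x_0\|_\infty+\max_j\|\delta_j\|_*.$$

**Lemma 3.5.** *For pure strategies $\gamma,\tilde\gamma$ and bounded progressive $h$:*

*(a) $|R(\gamma)|\le C/N$, $\ |R(\gamma)-R(\tilde\gamma)|\le CN^{-1}\|\gamma-\tilde\gamma\|_*$, and $\mathbb E|s_i(t)-q_i(t)|^2\le C/N$;*

*(b) $|R'(\alpha_i')-R(\alpha_i)|\le CN^{-1/4}\varepsilon$;*

*(c) $|(R'-R)(\gamma)-(R'-R)(\tilde\gamma)|\le CN^{-1/4}\varepsilon\|\gamma-\tilde\gamma\|_*$;*

*(d) $|\partial_\gamma R'(\alpha_i')[h]-\partial_\gamma R(\alpha_i)[h]|\le CN^{-1/4}\varepsilon\sup|h|$;*

*(e) the expected signals satisfy $\|q_i-p\|_\infty\le C/N$ and $\|(q_i'-q_i)-(p'-p)\|_\infty\le CN^{-1/4}\varepsilon$.*

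*Proof.* Interpolate $(x_0,\alpha_{-i})$ and $(x_0',\alpha'_{-i})$ linearly with a parameter $\tau\in[0,1]$. Let follower $i$ use $u_i=\gamma+\theta h+\tau\eta$. For (a) and (c), take $h=\tilde\gamma-\gamma$ and $\eta=0$. For (b) and (d), take $\gamma=\alpha_i$ and $\eta=\delta_i$, and evaluate at $\theta=0$. All integrands below are bounded and smooth in the parameters, so differentiation is justified in every $L^a(\mu^{\otimes N})$, $a<\infty$.

*Step 1: the error is of second order.* Write $q=q_i$, $\sigma=s_i-q$ and $\mathbb P^0=\mathbb P^{u_i,q}\otimes Q^0$. Under $\mathbb P^0$, follower $i$ is independent of the others. Let $W_j$ be the driving Brownian motions under $\mathbb P^0$. We write $O(\epsilon)$ for a random variable whose $L^a(\mathbb P^0)$ norm is at most $C_a\epsilon$ for every $a<\infty$. By Lemma 3.1, $\sigma(t)=O(N^{-1/2})$.

For $j\neq i$, put $d_j=b(x_j,s_j)-b\big(x_j,s_j-\frac{\phi(x_i)}{N-1}\big)$, so that $|d_j|\le C/N$. For $\kappa\in[0,1]$ define
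$$L=\mathcal E\Big(\sum_{j\ne i}\int d_j\cdot dW_j\Big)_T,$$
$$G_\kappa=F(x_i,u_i,q+\kappa\sigma)\ \mathcal E\Big(\int[b(x_i,q+\kappa\sigma)-b(x_i,q)]\cdot dW_i\Big)_T.$$
By Girsanov's theorem, $R=\mathbb E^0[LG_1-G_0]$.

We have $\mathbb E^0[L\mid x_i]=1$, and $G_0$ depends only on $x_i$. Moreover $\partial_\kappa G_0$ has mean zero, since it is linear in $\sigma$, which is centered and independent of $x_i$. Hence
$$R=\mathbb E^0X,\qquad X=\int_0^1\big[(L-1)\,\partial_\kappa G_\kappa+(1-\kappa)\,\partial_\kappa^2G_\kappa\big]d\kappa.\tag{3.10}$$
Each $\kappa$-derivative produces a factor $\sigma$. By BDG, $L-1=O(N^{-1/2})$ and $\partial_\kappa^aG_\kappa=O(N^{-a/2})$ for $a=1,2$. Thus $X=O(N^{-1})$, which gives the first bound in (a). The third follows from $d\mathbb P/d\mathbb P^0=O(1)$.

*Step 2: derivatives.* The logarithmic $\tau$-derivative of the density of $Q^0$ is
$$S=\sum_{j\ne i}\int\big(B\delta_j+(\partial_sb)(x_0'-x_0)\big)\cdot dW_j.$$
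By BDG, subadditivity of $r\mapsto r^{2/3}$ and (3.1), $\mathbb E^0|S|^{4/3}\le CN\varepsilon^{4/3}$. With the state paths held fixed, $\partial_\tau\sigma(t)=-\mathbb E^0[\sigma(t)S]$. Hölder's inequality gives
$$|\partial_\tau\sigma|+|\partial_\tau q|\le CN^{1/4}\varepsilon.\tag{3.11}$$
Introduce
$$A_1=\|h\|+\Big|\int Bh\cdot dW_i\Big|,$$
$$A_2=N^{3/4}\varepsilon+|S|+N^{-1/2}\sum_{j\ne i}\|\delta_j\|+\|\eta\|+\Big|\int B\eta\cdot dW_i\Big|.$$
Their $L^{4/3}(\mathbb P^0)$ norms are at most $C\|h\|_*$ and $CN^{3/4}\varepsilon$, respectively.

Let $\mathcal D=d\mathbb P^0/d\mu^{\otimes N}$. We differentiate the three kinds of factors in $\mathcal DX$, holding the state paths fixed.

- *The density.* We have $\partial_\theta\log\mathcal D=\int Bh\cdot dW_i$ and $\partial_\tau\log\mathcal D=S+\int(B\eta+\partial_sb\,\partial_\tau q)\cdot dW_i$. The mixed derivative is $-\int Bh\cdot(B\eta+\partial_sb\,\partial_\tau q)\,dt$. These are bounded by $A_1$, $A_2O(1)$ and $CA_1A_2$.
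- *The factor $L-1$.* It does not depend on $\theta$. Since $|\partial_\tau d_j|\le C\varepsilon/N$, we get $|\partial_\tau L|\le(\varepsilon+N^{-1}\sum_{j\neq i}\|\delta_j\|)\,O(1)\le A_2O(N^{-1/2})$.
- *The factors $\partial_\kappa^aG_\kappa$.* The control $u_i$ enters only through Lebesgue integrals, namely in $F$ and in $dW_i=dx_i-(b(x_i,q)+Bu_i)dt$. By Cauchy–Schwarz, differentiating it multiplies the bound $O(N^{-a/2})$ by $\|h\|$ or $\|\eta\|$. Any other $\tau$-derivative inserts a factor bounded by (3.11), or replaces one factor $\sigma$ by $\partial_\tau\sigma$. Either operation multiplies the bound by at most $N^{3/4}\varepsilon$. Mixed derivatives obey the product of these bounds, except for $\partial_u^2F[h,\eta]$, which occurs only in (d) and contributes a factor $\sup|h|\,\|\eta\|$.

In case (d), enlarge $A_1$ by $\sup|h|$. We obtain
$$|\partial_\theta R|\le\mathbb E^0[A_1O(N^{-1})],\qquad|\partial_\tau R|\le\mathbb E^0[A_2O(N^{-1})],\qquad|\partial_\theta\partial_\tau R|\le\mathbb E^0[A_1A_2O(N^{-1})].$$
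The first two bounds complete (a) and prove (b). If $\eta=0$, then $A_1$ and $A_2$ are independent, so the $L^{4/3}$ norm of their product is the product of their norms. This proves (c). In (d), $A_1=O(\sup|h|)$, and Hölder's inequality suffices.

*Step 3: the expected signal.* Let $m_j=\mathbb E\phi(x_j)$, and let $m$ be the average of the $m_j$. Then $\mathbb Es_i-p=(m-m_i)/(N-1)$. By (b), (3.9) and (3.11), $\|m_j'-m_j\|_\infty\le CN^{1/4}\varepsilon$. Now (e) follows from (a) and (b) with $F=s(t_0)$. ∎

### 3.4 Exact decentralized Nash equilibria

**Theorem 3.1.** *Assume (A1)–(A2), and let $\rho\ge\rho_0$. There are $N_0$ and $C$ such that the following hold for $N\ge N_0$.*

*(i) For each $p\in\mathcal B_\rho$ there is exactly one equilibrium pair with expected signal $p$. In it, all followers use the same pure strategy $\alpha_N^p$. Denote its mean $\mathbb Ez^{(N)}$ by $\Phi_N(p)$.*

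*(ii) For $p,p'\in\mathcal B_\rho$,*
$$\|\Phi_N(p')-\Phi_N(p)\|_\infty+\|\alpha_N^{p'}-\alpha_N^p\|_*\le C\|p'-p\|_\infty,\tag{3.12}$$
$$\|\Phi_N(p)-\Phi(p)\|_{\mathbb H}+\|\alpha_N^p-\alpha^p\|_*\le C/N.\tag{3.13}$$

*(iii) For every $x_0\in\mathcal B_{\rho-\rho_0}$, a decentralized Nash equilibrium exists. All such equilibria are pure and symmetric, and they correspond bijectively to the solutions of*
$$p=x_0+\Phi_N(p).\tag{3.14}$$

*Proof.* A pair with expected signal in $\mathcal B_\rho$ has $x_0\in\mathcal B_{\rho+\rho_0}$. We use the lemmas on this larger ball.

*Existence.* Fix $p$. Given $(\nu,m)\in\mathscr S\times\mathcal B_{\rho_0}$, let every follower use $\nu$ and let $x_0=p-m$. Map $(\nu,m)$ to the pair consisting of a follower's best response and the resulting $\mathbb Ez^{(N)}$. By Lemmas 3.3 and 3.4, this is a continuous map of a compact convex set into itself. The Schauder–Tychonoff theorem gives a fixed point. It is a pure symmetric equilibrium with expected signal $p$.

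*Uniqueness and (3.12).* Take any two equilibrium pairs with expected signals $p,p'\in\mathcal B_\rho$. They are pure by Lemma 3.4, and we use the notation of Lemma 3.5. Add the two inequalities (3.4) for follower $i$, and apply (3.9) and Lemma 3.5(c):
$$\begin{aligned}2c\|\delta_i\|_*^2&\le[J_i(\alpha_i')-J_i(\alpha_i)]-[J_i'(\alpha_i')-J_i'(\alpha_i)]\\&\le C\|\delta_i\|_*\big(\|q_i'-q_i\|_\infty+N^{-1/4}\varepsilon\big).\end{aligned}$$
By Lemma 3.5(e),
$$\|\delta_i\|_*+\|q_i'-q_i\|_\infty\le C\|p'-p\|_\infty+CN^{-1/4}\varepsilon.$$
By Lemma 3.5(b) with $F=\phi(x(t_0))$ and (3.9), the same bound holds for the difference of the means $\mathbb Ez^{(N)}$. It therefore holds for $\|x_0'-x_0\|_\infty$. Hence
$$\varepsilon\le C\|p'-p\|_\infty+CN^{-1/4}\varepsilon.$$
For large $N$ the last term is absorbed. This proves (i) and (3.12).

*The rate.* Write $\alpha=\alpha_N^p$, and let $J_i$ be the cost against this equilibrium. Since $J_i(\alpha)\le J_i(\alpha^p)$, Lemma 3.4 for $J_\infty$ gives
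$$c\|\alpha-\alpha^p\|_*^2\le[J_\infty(\alpha;p)-J_i(\alpha)]-[J_\infty(\alpha^p;p)-J_i(\alpha^p)].$$
By Lemma 3.5(a),(e) and (3.9), the right side is at most $CN^{-1}\|\alpha-\alpha^p\|_*$. This bounds the second term in (3.13).

For $\|\omega\|\le1$, Itô's formula shows that $\int_0^T\omega\cdot\frac d{dt}\Phi_N(p)\,dt$ is the expectation of the test functional
$$\int_0^T\omega\cdot\big[\nabla\phi(x)(b(x,s)+Bu)+\tfrac12\Delta\phi(x)\big]dt.\tag{3.15}$$
The same is true of $\Phi(p)$ under $\mathbb P^{\alpha^p,p}$. By Lemma 3.5(a),(e) and (3.9), the two expectations differ by at most $C/N$. The supremum over $\omega$ gives (3.13).

Finally, the bijection in (iii) restates (i). The map $p\mapsto x_0+\Phi_N(p)$ is continuous from $\mathcal B_\rho$ to itself, so it has a fixed point by Schauder's theorem. ∎

Adding the two inequalities (3.4) for $J_\infty$, and using (3.9) and (3.15), gives in the same way
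$$\|\alpha^{p'}-\alpha^p\|_*+\|\Phi(p')-\Phi(p)\|_{\mathbb H}\le C\|p'-p\|_\infty,\qquad p,p'\in\mathbb X.\tag{3.16}$$

### 3.5 The number of equilibria

Call $p^*\in\mathbb X$ *interior* if $\alpha^{p^*}$ takes values in the interior of $U$ almost everywhere. Put $\Phi_\infty=\Phi$.

**Lemma 3.6.** *If $p^*$ is interior, there is a bounded linear operator $\mathcal K:\mathbb X\to\mathbb H$ such that*
$$\|\Phi_N(p')-\Phi_N(p)-\mathcal K(p'-p)\|_\infty=o(\|p'-p\|_\infty)$$
*as $N\to\infty$ and $p,p'\to p^*$ within a fixed $\mathcal B_\rho$. For $N=\infty$, this holds for arbitrary $p,p'\to p^*$ in $\mathbb X$.*

*Proof.* Write $\alpha^*=\alpha^{p^*}$ and $\mathbb P^*=\mathbb P^{\alpha^*,p^*}$. The derivation of (3.8) does not use the special choice of $\bar\alpha$. For every bounded $\gamma$ it gives
$$J_\infty(\gamma;p^*)-J_\infty(\alpha^*;p^*)=\mathbb E^{\gamma,p^*}\int_0^T\big[\tfrac12|\gamma-\alpha^*|^2+(\alpha^*+B^\top Z)\cdot(\gamma-\alpha^*)\big]dt.$$
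Since $\alpha^*$ is optimal and interior, $\alpha^*+B^\top Z=0$. Hence, at $(\alpha^*,p^*)$,
$$\partial_\gamma^2J_\infty[h,\delta]=\mathbb E^*\int_0^Th\cdot\delta\,dt.$$

By (3.1), (3.9) and the Riesz theorem, each $e\in\mathbb X$ determines a progressive process $\mathcal Ae$ with
$$\mathbb E^*\int_0^T\mathcal Ae\cdot h\,dt=-\partial_\gamma\partial_qJ_\infty[h,e]\quad\text{for all bounded }h,\qquad\mathbb E^*\|\mathcal Ae\|^2\le C\|e\|_\infty^2.$$
Let $M(\gamma,q)(t)=\mathbb E^{\gamma,q}\phi(x(t))$. With derivatives taken at $(\alpha^*,p^*)$, define
$$\mathcal Ke=\partial_\gamma M[\mathcal Ae]+\partial_qM[e].$$

Consider a sequence of triples $(N,p,p')$ as in the statement, with $p\neq p'$. Put
$$\epsilon=\|p'-p\|_\infty,\quad e=\frac{p'-p}\epsilon,\quad\alpha=\alpha_N^p,\quad\alpha'=\alpha_N^{p'},\quad\delta=\frac{\alpha'-\alpha}\epsilon.$$
By (3.12), (3.13) and (3.16), $\|\delta\|_*\le C$ and $\alpha,\alpha'\to\alpha^*$ in measure. Let $q,q'$ be the paths of Lemma 3.5. They tend to $p^*$, and $q'-q=\epsilon e+o(\epsilon)$. For $N=\infty$, take $q=p$, $q'=p'$ and $R=0$.

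Let $h$ be bounded, progressive and supported where $\operatorname{dist}(\alpha^*,\partial U)\ge2a$, for some $a>0$. Let $\tilde h$ equal $h$ where both $\alpha$ and $\alpha'$ are at distance at least $a$ from $\partial U$, and zero elsewhere. Then $\tilde h\to h$ boundedly in measure. Both signs of $\tilde h$ are feasible directions in both equilibria, so both directional derivatives of the follower's cost vanish. By Lemma 3.5(d),
$$\partial_\gamma J_\infty(\alpha';q')[\tilde h]-\partial_\gamma J_\infty(\alpha;q)[\tilde h]=o(\epsilon).$$

Divide by $\epsilon$ and write the left side as an integral of second derivatives along the segment from $(\alpha,q)$ to $(\alpha',q')$. Written under $\mu$, each term involving $\delta$ pairs $\delta$ or $\int B\delta\cdot dx$ with a factor that converges in every finite moment to its value at $(\alpha^*,p^*,h)$. The same is true of the terms involving $q'-q$. Hölder's inequality therefore gives
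$$\mathbb E^*\int_0^T(\delta-\mathcal Ae)\cdot h\,dt\to0.\tag{3.17}$$

By (3.1), $\delta-\mathcal Ae$ is bounded in $L^{4/3}(\mathbb P^*;L^2(0,T))$. The processes $h$ just used are dense among the progressive elements of $L^4(\mathbb P^*;L^2(0,T))$. So (3.17) holds uniformly on compact sets of such elements.

Let $\zeta^t$ be the martingale integrand of $\phi(x(t))$ under $\mathbb P^*$. Then $\partial_\gamma M[v](t)=\mathbb E^*\int\zeta^tBv\,dr$. By BDG, $t\mapsto\zeta^t$ is continuous in $L^4(\mathbb P^*;L^2(0,T))$. Hence $\partial_\gamma M[\delta-\mathcal Ae]\to0$ uniformly in $t$. Lemma 3.5(b) now gives
$$\frac{\Phi_N(p')-\Phi_N(p)}\epsilon=\frac{M(\alpha',q')-M(\alpha,q)}\epsilon+o(1)=\partial_\gamma M[\delta]+\partial_qM[e]+o(1)=\mathcal Ke+o(1).$$
In particular, $\mathcal K$ is the derivative of $\Phi$ at $p^*$. By (3.16), it maps $\mathbb X$ boundedly into $\mathbb H$. ∎

Call an MF equilibrium *regular* if it is interior and $I-\mathcal K$ is invertible on $\mathbb X$. Since $\mathcal K$ is compact on $\mathbb X$, invertibility means that the linearized consistency equation has only the zero solution.

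**Theorem 3.2.** *Assume (A1)–(A2), and fix $x_0\in\mathbb H$.*

*(i) As $N\to\infty$, the expected signals of the decentralized Nash equilibria are relatively compact in $\mathbb X$, and every limit point is an MF equilibrium.*

*(ii) Each regular MF equilibrium $p^*$ has a neighborhood that, for all large $N$, contains the expected signal $p_N$ of exactly one decentralized Nash equilibrium. Moreover,*
$$\|p_N-p^*\|_\infty+\|\alpha_N^{p_N}-\alpha^{p^*}\|_*\le C/N,$$
*where $C$ may depend on $p^*$.*

*(iii) If all MF equilibria for $x_0$ are regular, their number is finite and equals the number of decentralized Nash equilibria for all large $N$.*

*(iv) There is an $L_0$, depending only on $T,B,b,f,g$, with the following property. If $U$ contains the ball of radius $L_0$ about $0$, the hypothesis of (iii) holds for a set of paths $x_0$ that is open and dense in $\mathbb H$ for the uniform topology.*

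*Proof.* Take $\rho=\|x_0\|_{\mathbb H}+\rho_0+1$. Part (i) follows from (3.13), (3.14) and (3.16).

For (ii), let $\mathcal O=\{p\in\mathcal B_\rho:\|p-p^*\|_\infty\le a\}$ and
$$\mathcal T(p)=p^*+(I-\mathcal K)^{-1}\big[\Phi_N(p)-\Phi(p^*)-\mathcal K(p-p^*)\big].$$
The fixed points of $\mathcal T$ are the solutions of (3.14). By Lemma 3.6, $\mathcal T$ has Lipschitz constant at most $1/2$ on $\mathcal O$ when $a$ is small and $N$ is large. Also $\|\mathcal T(p^*)-p^*\|_\infty\le C/N$. The identity
$$\mathcal T(p)=x_0+\Phi_N(p)+\mathcal K(\mathcal T(p)-p)$$
shows that $\mathcal T(p)\in\mathcal B_\rho$ when $a$ is small. So $\mathcal T$ maps $\mathcal O$ into itself and has a unique fixed point there, within $C/N$ of $p^*$. The estimate for the strategies follows from (3.13) and (3.16).

The same argument with $N=\infty$ shows that regular MF equilibria are isolated. The set of MF equilibria is compact, so (iii) follows from (i) and (ii).

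For (iv), let $v$ be the value function of the MF control problem with signal $p$. Using the same control from two initial states shows that
$$|\nabla_xv|\le L_1:=e^{T\operatorname{Lip}b}\,(T\operatorname{Lip}f+\operatorname{Lip}g),$$
independently of $U$ and $p$. By the standard verification theorem, the optimal feedback is the projection of $-B^\top\nabla_xv$ on $U$. With $L_0=|B|L_1+1$, every $p$ is therefore interior.

By Lemma 3.6, $\Phi$ is then strictly differentiable everywhere, hence $C^1$. Its derivative is compact and its range is relatively compact. Thus $I-\Phi$ is a proper Fredholm map of index zero on $\mathbb X$. The Sard–Smale theorem [21] states that a $C^1$ Fredholm map of index zero between separable Banach spaces has a dense set of regular values. Properness makes this set open. Since $\mathbb H$ is dense in $\mathbb X$, (iv) follows. ∎

## 4 Optimal strategy of the leader

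By Theorem 3.1, the leader can choose the expected signal $p$ and then announce $x_0=p-\Phi_N(p)$. This removes the equilibrium constraint from its problem.

Let $\mathcal J(x_0,m)$ be the cost (2.3) with a deterministic path $m$ in place of $z^{(N)}$. The value of the MF Stackelberg problem is
$$\mathcal V_\infty=\inf_{p\in\mathbb H}\mathcal J\big(p-\Phi(p),\Phi(p)\big).\tag{4.1}$$

**Theorem 4.1.** *Assume (A1)–(A2). The infimum (4.1) is attained. There are $N_0$ and $C$, depending only on the data, such that the following hold for $N\ge N_0$.*

*(i) A decentralized Stackelberg–Nash equilibrium in the sense of Definition 2.2 exists. In every such equilibrium, the followers use a common pure strategy.*

*(ii) $|\mathcal V_N-\mathcal V_\infty|\le C/N$.*

*(iii) Let $p^*$ attain (4.1). The path $x_0^N=p^*-\Phi_N(p^*)$ is within $C/N$ in $\mathbb H$ of the MF-optimal path $p^*-\Phi(p^*)$. It admits an exact decentralized Nash equilibrium with $J_0\le\mathcal V_N+C/N$.*

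*Proof.* Both $J_0$ and $\mathcal J$ differ from $\frac12\|x_0\|_{\mathbb H}^2$ by a bounded amount. The path $x_0=0$ admits an equilibrium in both problems, by Theorem 3.1 and Schauder's theorem. Hence there is a $\rho_1$ such that paths outside $\mathcal B_{\rho_1}$ are strictly worse than $x_0=0$. Put $\rho=\rho_1+\rho_0$.

By Lemma 3.3, $J_0$ is lower semicontinuous on the compact set of equilibrium pairs with $x_0\in\mathcal B_{\rho_1}$. It attains its minimum, and Theorem 3.1 gives (i). Likewise, the function in (4.1) is lower semicontinuous on $\mathcal B_\rho$ and attains its infimum there.

For $p\in\mathcal B_\rho$, let $J_0^N(p)$ be the leader's cost in the equilibrium pair with expected signal $p$. Lemma 3.5(a) gives $\operatorname{Var}z^{(N)}(t)\le C/N$. By Taylor's formula,
$$\big|J_0^N(p)-\mathcal J\big(p-\Phi_N(p),\Phi_N(p)\big)\big|\le C/N.$$
The functional $\mathcal J$ is Lipschitz on bounded subsets of $\mathbb H\times\mathbb H$. So (3.13) yields
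$$\sup_{p\in\mathcal B_\rho}\big|J_0^N(p)-\mathcal J\big(p-\Phi(p),\Phi(p)\big)\big|\le C/N.$$
By Theorem 3.1(i), $\mathcal V_N=\inf_{p\in\mathcal B_\rho}J_0^N(p)$. This proves (ii). Taking $p=p^*$ and using (3.13) proves (iii). ∎

## 5 Examples

Both examples are scalar. Take $T=B=1$, $b=f=0$, $x_i(0)=0$, $\phi=\tanh$ and $g(x,s)=-\chi(s)\phi(x)$. Here $\chi$ is smooth with compact support, and $U$ contains $[-\sup|\chi|,\sup|\chi|]$.

The states are independent. Follower $i$ minimizes $\mathbb E[\frac12\|u_i\|^2-\vartheta_i\phi(x_i(1))]$, where $\vartheta_i=\mathbb E\chi(s_i(1))$. By the Hopf–Cole formula, the optimal law has $\mu$-density proportional to $e^{\vartheta_i\phi(x(1))}$, and its drift is bounded by $|\vartheta_i|$. Hence
$$\mathbb E\phi(x_i(1))=\Lambda(\vartheta_i),\qquad\Lambda(\vartheta)=\frac d{d\vartheta}\log\mathbb E_\mu e^{\vartheta\phi(x(1))}.\tag{5.1}$$
The function $\Lambda$ is smooth, odd and bounded, with $\Lambda'>0$.

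**Example 5.1 (a threshold on $N$ is necessary).** Let $x_0=0$ and $\chi(s)=-\beta s$ on $[-1,1]$. Suppose $N$ is even and $N-1<\beta\Lambda'(0)$. Then $a=\Lambda(\beta a/(N-1))$ has a solution $a>0$. By (5.1), there is an equilibrium in which $\mathbb E\phi(x_i(1))=a$ for half of the followers and $-a$ for the rest. So Theorem 3.1 fails for these $N$, and $N_0$ cannot be bounded independently of the data.

**Example 5.2 (the leader's correction is necessary).** Choose $\chi$ with $\Lambda(\chi(s))=s-s^2$ near $0$. Since $\Lambda''(0)=0$, we have $\chi''(0)<0$. Fix $a>0$ such that this identity holds and $\chi''<0$ on $[-a,a]$. Let $f_0=0$ and $g_0(x_0,z)=z^2$ for $|z|\le1$.

The path $p=0$ is an MF equilibrium for $x_0=0$. Thus $\mathcal V_\infty=0$, and $u_0=0$ is the only MF-optimal control.

Suppose the leader uses $u_0=0$ with $N$ followers, $N$ large. Every equilibrium is symmetric. Let $m=\mathbb E\phi(x_i(1))$. The signal $s_i(1)$ is an average of $N-1$ bounded i.i.d. variables with mean $m$. Their variance is bounded below, because the controls are bounded. If $|m|\le a$, Taylor's formula gives
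$$\mathbb E\chi(s_i(1))=\chi(m)+\tfrac12\chi''(m)\operatorname{Var}s_i(1)+O(N^{-3/2})<\chi(m).$$
By (5.1), this would imply $m<m-m^2$, which is impossible. So every equilibrium has $|m|>a$ and $J_0\ge a^2$.

On the other hand, $c/N\le\mathcal V_N\le C/N$. The upper bound is Theorem 4.1, and the lower bound follows from $J_0\ge\operatorname{Var}z^{(N)}(1)$.

Thus the rate in Theorem 4.1(ii) is sharp, and regularity cannot be dropped from Theorem 3.2(ii). The MF-optimal control loses a fixed amount for all large $N$, while a correction of size $O(1/N)$ reduces the loss to $O(1/N)$.

## 6 Conclusions

For bounded nonlinear games with gradient coupling and own-state information, we have shown that all exact equilibria of a sufficiently large population are described by one deterministic consistency equation. This gives existence in pure strategies, a one-to-one correspondence with the MF equilibria when these are all regular, and an exact solution of the optimistic Stackelberg problem with a deterministic leader.

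The gradient structure is used only to keep a follower's conditional law of the signal concentrated along every private history. We do not know whether pure equilibria exist for all large $N$ without it. Unbounded data, multiplicative or common noise, and cooperative followers are also not covered here.
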